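# Coded Storage for Master-Aided Distributed Computing with Linear Map Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wu studied a MapReduce system in which a Master node with limited memory assists $K$ edge nodes, each output function is computed at $s$ edge nodes, and all nodes store uncoded files. We determine how far their tradeoff improves when nodes may store linear combinations of files. The Map functions are assumed to be linear, over a field with at least $K$ elements, and the same for every file. For linear shuffles we find the exact region of computation load, Master storage, edge load and Master load. This gives the minimum communication time of both the sequential and the parallel implementation. The optimal placement is an exterior-power code, and its corner points have a closed form. For $1<s<K$ it strictly improves the Chen–Wu tradeoff, and it also improves the cascaded tradeoff of Li *et al.* for systems without a Master. No linear scheme gains more than a factor $K/(K-1)$, and a factor $1+(1-o(1))/K$ is attained. For nonlinear shuffles we prove a closed-form lower bound on the sequential time. Our scheme meets it at the corner points $r=Kt/(K-s+1)$ when the Master stores nothing or everything.

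## I. Introduction

In MapReduce [1], repeating Map computations creates side information that can shorten the data shuffle. The coded distributed computing (CDC) scheme of Li *et al.* [2] achieves the optimal tradeoff between computation and communication for uncoded storage. This includes the cascaded case, where each output function is computed at $s$ nodes.

Yu *et al.* [3] added helpers that map files but compute no output. The converses of [2], [3] and their extension [4] count the nodes that hold each intermediate value, so they do not apply to coded storage. For linear tasks, however, coded storage is standard [6]. It was combined with coded shuffling for $s=1$ in [7]. The converses for coded storage that we know of, such as [7] and the caching bound [8], leave a multiplicative gap in general.

Chen and Wu [5] considered a Master node that stores $M_0$ of the $N$ files and transmits either after the edge nodes or in parallel with them. They split the files into two subsystems, one served by the edge nodes and one by the Master. Their tradeoff mixes two load functions, each a sum over multicast groups of many sizes. Since the Master's memory is the scarce resource in this model, it is natural to ask whether it is best filled with raw files.

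In this paper we let the Master and the edge nodes store arbitrary linear combinations of files, and we assume linear Map functions that are the same for every file. We show that each load function of [5] is a hypergeometric average of a simple convex function. A coded placement removes the averaging, because it needs multicast groups of only one size. We then prove that no linear scheme does better, for any Master size and any relative cost of the Master and edge links. We also bound the sequential time of nonlinear shuffles.

Several tools come from earlier work. Exterior powers of MDS codes appear in determinant codes [10] and Johnson graph codes [11]. Coded placement removes redundancy in a related way in multi-access caching [9]. Within a multicast group we use the transmissions of [2] and [5]. The linear converse uses minimal polynomial bases [12] and counts rank drops by the zeros of a determinant, as in [13]. The nonlinear converse uses the Harder–Narasimhan filtration [14] and a discrete Brascamp–Lieb inequality [15], [16]. Related entropy inequalities are applied to distributed linear computation in [17].

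## II. Problem Formulation

There are $K\ge2$ edge nodes, indexed by $[K]=\{1,\dots,K\}$, and a Master node with index $0$. Every node's transmission is heard by all edge nodes without error. Let $\mathbb F$ be a finite field with distinct elements $\xi_1,\dots,\xi_K$. The files $w_1,\dots,w_N$ are vectors over $\mathbb F$.

*1) Map phase.* Output function $q\in[Q]$ has a linear Map function $g_q$ with values in $\mathbb F^T$. As in the converses of [2], [5], the intermediate values $g_q(w_i)$ are independent and uniform. For $z\in V=\mathbb F^N$, put
$$v_q(z)=g_q\Big(\sum_i z_iw_i\Big)=\sum_i z_i\,g_q(w_i).$$
Node $k\in\{0,\dots,K\}$ stores and maps the coded files given by a basis of a subspace $Z_k\subseteq V$. It then knows $v_q(z)$ for all $q$ and all $z\in Z_k$. The model of [5] is the case where every $Z_k$ is a coordinate subspace.

**Definition 1** (Computation load and Master storage). The computation load is $r=\frac1N\sum_{k=1}^K\dim Z_k$. The Master satisfies $\dim Z_0\le M_0\le N$, and we write $m=M_0/N$.

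*2) Shuffle phase.* Node $k$ broadcasts a message $X_k\in\mathbb F^{l_k}$ that is a function of its intermediate values. The scheme is *linear* if all these functions are $\mathbb F$-linear. Linear functions may mix symbols of different intermediate values in any way.

**Definition 2** (Loads and communication time). The edge load and the Master load are
$$L_{\rm E}=\frac{l_1+\dots+l_K}{QNT},\qquad L_{\rm M}=\frac{l_0}{QNT}.$$
The sequential time is $L_{\rm S}=L_{\rm E}+L_{\rm M}$, and the parallel time is $L_{\rm P}=\max\{L_{\rm E},L_{\rm M}\}$.

*3) Reduce phase.* Each $s$-subset $P\subseteq[K]$ is the reducer set of $Q/\binom Ks$ functions. Each reducer of function $q$ must recover $g_q(w_1),\dots,g_q(w_N)$ without error from the messages and its own intermediate values.

**Definition 3** (Feasibility). A tuple $(r,m,L_{\rm E},L_{\rm M})$ is *linearly feasible* if it is a limit of tuples, each of which bounds the four parameters of some linear scheme from above. The sizes $N$ and $T$ are unrestricted. The least linearly feasible times are denoted by $L^*_{\rm S}(r,s,m)$ and $L^*_{\rm P}(r,s,m)$.

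## III. Main Results

The load functions of [5] can be written as
$$L_1(j,s)=\mathbb E\,\frac{|P\setminus A|}{|A\cup P|-1},\qquad L_2(j,s)=\mathbb E\,\frac{|P\setminus A|}{|A\cup P|},\tag{1}$$
where $A$ is a fixed $j$-subset of $[K]$, $P$ is a uniform $s$-subset, and terms with $P\subseteq A$ are zero. Let $L_1^*$ and $L_2^*$ be their lower convex envelopes in $j$, on $[1,K]$ and $[0,K]$ respectively. The function $L_1^*$ is the cascaded CDC tradeoff of [2].

Throughout the paper, let $n=K-s+1$ and
$$G_1(t)=\frac{s}{t+s-1}\Big(1-\frac tn\Big),\qquad G_2(t)=\frac{s}{t+s}\Big(1-\frac tn\Big).\tag{2}$$
Let $G_1^*$ be the lower convex envelope of the points $(Kt/n,G_1(t))$, $t=1,\dots,n$, together with $(1,L_1(1,s))$. Let $G_2^*$ be that of the points $(Kt/n,G_2(t))$, $t=0,\dots,n$.

**Theorem 1.** *In the model of Section II, with $1\le s\le K$, the tuple $(r,m,L_{\rm E},L_{\rm M})$ is linearly feasible if and only if there are*
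$$\alpha\in[1-m,1],\quad r_1\in[1,K],\quad r_2\in[0,K],\quad \alpha r_1+(1-\alpha)r_2\le r\tag{3}$$
*such that $L_{\rm E}\ge\alpha G_1^*(r_1)$ and $L_{\rm M}\ge(1-\alpha)G_2^*(r_2)$.*

*Proof.* The scheme is given in Section V and the converse in Appendix C. ∎

**Corollary 1.** *For $r+m\ge1$, with both minima taken over (3),*
$$L^*_{\rm S}=\min\big[\alpha G_1^*(r_1)+(1-\alpha)G_2^*(r_2)\big],\qquad L^*_{\rm P}=\min\max\{\alpha G_1^*(r_1),(1-\alpha)G_2^*(r_2)\}.$$

**Remark 1.** Theorems 1 and 2 of [5], read with real $r_1$ and $r_2$, are these formulas with $L_i^*$ in place of $G_i^*$. For $s=1$ and $s=K$ the two pairs of envelopes coincide, so in those cases no linear scheme gains from coded storage.

**Corollary 2.** *Let $r=Kt/n$ with $t\in\{1,\dots,n-1\}$. If $m\ge\frac{t+s}{2t+2s-1}$, then*
$$L^*_{\rm P}(r,s,m)=\frac{s}{2t+2s-1}\Big(1-\frac rK\Big).$$

*Proof.* See Appendix B. ∎

For $s=1$, this shows that the second upper bound in [5, Corollary 3] is exact at these points among linear schemes with coded storage. The next theorem measures the improvement for the other values of $s$.

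**Theorem 2.** *Let $1<s<K$ and $r=Kt/n$ with $t\in\{1,\dots,n-1\}$. For $i=1,2$,*
$$1+\frac{t(s-1)}{n(t+s)(K-1)}\ \le\ \frac{L_i^*(r,s)}{G_i(t)}\ \le\ \frac K{K-1}.\tag{4}$$
*Moreover, for every linearly feasible tuple, the uncoded scheme of [5] with the same $r$ and $m$ achieves edge and Master loads at most $K/(K-1)$ times those of the tuple.*

*Proof.* See Appendix A. ∎

**Remark 2.** For $n=\lceil\sqrt K\rceil$ and $t=n-1$, the left side of (4) is $1+(1-o(1))/K$. The largest relative gain in load is therefore asymptotically $1/K$. The saving in files can be much larger. A corner point needs $\binom nt$ files, whereas CDC needs $\binom Kr$. For even $K$, $s=K-1$ and $r=K/2$, these numbers are $2$ and $\binom K{K/2}$.

**Theorem 3.** *Every scheme of Section II, with a linear or a nonlinear shuffle, satisfies*
$$L_{\rm S}\ \ge\ \frac sn\left[\frac{\big((1-m)\sqrt K+m\sqrt{K+1}\big)^2}{nr/K+s-1+m}-1\right].\tag{5}$$
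*At $r=Kt/n$ with $t\in\{1,\dots,n\}$, the bound equals $G_1(t)$ for $m=0$ and $G_2(t)$ for $m=1$. It is achieved at these points.*

*Proof.* See Appendix D for (5) and Section V for achievability. ∎

**Remark 3.** For $s=1$, the right side of (5) is the approximation to the sequential time obtained in [5, Appendix A]. Theorem 3 shows that this expression is a lower bound for every linearly coded placement.

## IV. Illustrative Examples

Let $K=Q=3$ and $s=2$, and name each function by its pair of reducers. From (1), $L_1(j,2)=1,\frac13,0$ for $j=1,2,3$, and $L_2(j,2)=1,\frac59,\frac29,0$ for $j=0,1,2,3$.

**Example 1** ($N=2$, $r=3/2$). The edge nodes store $w_1$, $w_2$ and $w_1+w_2$, respectively. Let $y_k$ be the intermediate value of node $k$'s coded file for the one function that node $k$ does not reduce.

Without a Master, node $k$ broadcasts $y_k$. Any two of the coded files are independent, so both reducers decode. The load is $1/2$, compared with $2/3$ for CDC.

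If $M_0=2$, the Master sends $y_1+y_2$ and $y_2+y_3$ instead. Each edge node knows one $y_k$ and recovers the other two. The load is $1/3$, compared with $7/18$ in [5].

**Example 2** ($N=3$, $r=2$, $M_0=2$). Coding at the Master alone can already help. Edge node $k$ stores the two raw files other than $w_k$, and the Master stores $w_1-w_2$ and $w_2-w_3$. Put
$$y_1=g_{23}(w_2-w_3),\qquad y_2=g_{13}(w_3-w_1),\qquad y_3=g_{12}(w_1-w_2).$$
The Master sends $y_1+y_2$ and $y_2+y_3$. Node $k$ knows $y_k$, recovers the other two values, and cancels its own files from them. The sequential time is $6/27$, compared with $7/27$ in [5, Theorem 1].

## V. General Achievable Scheme

Fix $t\in\{0,\dots,n\}$ and a block of $\binom nt$ files, and identify the coefficient space of the block with $\bigwedge^t\mathbb F^n$. Put $\lambda_k=(1,\xi_k,\dots,\xi_k^{n-1})$, so that any $n$ of these vectors form a basis of $\mathbb F^n$. For a $t$-subset $A\subseteq[K]$, let $z_A=\bigwedge_{k\in A}\lambda_k$. Edge node $k$ stores
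$$Z_k=\lambda_k\wedge\textstyle\bigwedge^{t-1}\mathbb F^n,$$
with $Z_k=0$ if $t=0$. This space contains every $z_A$ with $k\in A$.

For each $n$-subset $R\ni k$, the vectors $z_A$ with $A\subseteq R$ form a basis of $\bigwedge^t\mathbb F^n$. Those with $k\in A$ form a basis of $Z_k$. Each node thus stores a fraction $t/n$ of the block, and the computation load is $Kt/n$.

Now let $k$ belong to the reducer set $P$ of function $q$, and take $R=([K]\setminus P)\cup\{k\}$. The basis property shows that node $k$ needs $v_q(z_A)$ only for the sets $A$ *disjoint* from $P$. This is why one group size suffices.

Let $\eta=QT/\binom Ks$. For each $(t+s)$-subset $S\subseteq[K]$ and each $t$-subset $A\subseteq S$, let $y_{S,A}\in\mathbb F^\eta$ list the values $v_q(z_A)$ for the functions with reducer set $S\setminus A$. The nodes of $A$ know $y_{S,A}$. It is enough for every node of $S$ to learn every $y_{S,A}$.

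We take $T$ large and, for $t\ge1$, divisible by $t$. Blocks of symbols are treated as elements of an extension field. Then $p$ Vandermonde combinations of a list of blocks determine any $p$ unknown blocks once the others are known.

### A. Subsystem 1

Here $t\ge1$ and the Master stores nothing from the block. Split $y_{S,A}$ into $t$ equal segments, one for each node of $A$. Each node $j\in S$ sends $\binom{t+s-2}{t-1}$ Vandermonde combinations of its segments for $S$.

Another node $k\in S$ lacks only those segments of node $j$ with $k\notin A$. There are $\binom{t+s-2}{t-1}$ of them, so node $k$ decodes. The number of symbols sent for $S$ is
$$\frac{t+s}{t}\binom{t+s-2}{t-1}\eta=\frac{s}{t+s-1}\binom{t+s}t\eta.$$
Since $\binom K{t+s}\binom{t+s}t=\binom Ks\binom{n-1}t$, the load is
$$\frac s{t+s-1}\cdot\frac{\binom{n-1}t}{\binom nt}=G_1(t).$$

### B. Subsystem 2

Here the Master stores the whole block. For each $S$ it sends $\binom{t+s-1}t$ Vandermonde combinations of the blocks $y_{S,A}$. This is the number of blocks that each node of $S$ lacks. It equals $\frac s{t+s}\binom{t+s}t$, so the load is $G_2(t)$.

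### C. Overall Communication Time

In the coordinates $(r,m,L_{\rm E},L_{\rm M})$, we have achieved
$$\mathsf E_t=(Kt/n,\,0,\,G_1(t),\,0)\quad(1\le t\le n),\qquad \mathsf M_t=(Kt/n,\,1,\,0,\,G_2(t))\quad(0\le t\le n).$$
Storing each raw file at one edge node and sending each needed value once achieves $\mathsf U=(1,0,L_1(1,s),0)$. Here $\mathsf U=\mathsf E_1$ for $s=1$, and $L_1(1,s)=1$ for $s\ge2$.

Using different schemes on disjoint sets of files achieves all convex combinations of these points, in the limit. The tuples that dominate such a combination are exactly those described in Theorem 1.

## VI. Conclusions and Future Direction

For linear Map functions that are the same for all files, the best linear scheme keeps the two subsystems of [5] and replaces their loads by (2). The gain is strict at every interior corner point when $1<s<K$, and it never exceeds a factor $K/(K-1)$.

Nonlinear shuffles cannot improve the sequential time at the corner points listed in Theorem 3. We do not know whether they help elsewhere in the region. Storage that is not a linear combination of whole files also remains open.

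## Appendix A. Proof of Theorem 2

Fix a $j$-subset $A$. The pairs $(P,k)$ with $k\in P\setminus A$ correspond bijectively to the pairs $(R,k)$ with $|R|=n$ and $k\in R\setminus A$, through $R=([K]\setminus P)\cup\{k\}$. Under this correspondence $|A\cup P|=|A\cap R|+s$. Since $\binom Kn=\frac sn\binom Ks$, equation (1) becomes
$$L_i(j,s)=\mathbb E\,G_i(\tau),\qquad \tau=|A\cap R|,$$
where $R$ is a uniform $n$-subset.

Write $\sigma=s-1$ and $\mu=t/n$. Given $j$, the variable $\tau$ has mean $nj/K$ and variance $\frac{j(K-j)n\sigma}{K^2(K-1)}$. Now let $j$ be random with mean $r$, so that $\mathbb E\tau=t$. Put $e=s-1$ for $i=1$ and $e=s$ for $i=2$. Then $G_i(\tau)=\frac sn\big(\frac{n+e}{\tau+e}-1\big)$, and hence
$$\frac{\mathbb E\,G_i(\tau)}{G_i(t)}-1=\frac{n+e}{(t+e)(n-t)}\ \mathbb E\,\frac{(\tau-t)^2}{\tau+e}.\tag{6}$$

For the lower bound, every distribution of $j$ with mean $r$ gives
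$$\operatorname{Var}\tau=\frac{\mu(1-\mu)n\sigma}{K-1}+\frac{n(n-1)}{K(K-1)}\operatorname{Var}j\ \ge\ \frac{\mu(1-\mu)n\sigma}{K-1}.$$
Using $\tau+e\le n+e$ and $e\le s$ in (6) gives the left side of (4).

For the upper bound, take $j=t+\mathrm{Bin}(\sigma,\mu)$, which has mean $r$ and lies in $[1,K]$. We have $\tau+e\ge\max\{j,\sigma\}$. Divide the conditional variance of $\tau$ by $j$, and divide the squared conditional bias $(n/K)^2(j-r)^2$ by $\sigma$. This gives
$$\mathbb E\,\frac{(\tau-t)^2}{\tau+e}\le\frac{(1-\mu)n\sigma}{K(K-1)}+\frac{n^2\mu(1-\mu)}{K^2}.$$
Since $\frac{n+e}{t+e}\le\frac K{t+\sigma}$, the right side of (6) is at most
$$\frac1{t+\sigma}\Big(\frac\sigma{K-1}+\frac tK\Big)\le\frac1{K-1}.$$

The remaining points $\mathsf U$, $\mathsf E_n$, $\mathsf M_0$ and $\mathsf M_n$ are achieved with uncoded storage. The last assertion follows from Theorem 1 by taking convex combinations. ∎

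## Appendix B. Proof of Corollary 2

Put $h=t+s$. Mix $\mathsf E_t$ and $\mathsf M_t$ with weights $\frac{h-1}{2h-1}$ and $\frac h{2h-1}$. Both loads then equal the stated value.

For the converse, let $\psi$ interpolate $hG_2$ linearly at $0,\dots,t$ and $(h-1)G_1$ at $t,\dots,n$. These agree at $t$. The function $\psi$ is decreasing, and it is convex on each side of $t$. Its slopes next to $t$ are $-\frac{s(K+1)}{n(h-1)}$ on the left and $-\frac{sK}{nh}$ on the right, so it is convex on $[0,n]$.

The ratio $G_1/G_2$ is decreasing, so $\psi\le\min\{(h-1)G_1,hG_2\}$ at all integers. Every point $\mathsf E_{t'}$ and $\mathsf M_{t'}$ therefore satisfies
$$(h-1)L_{\rm E}+hL_{\rm M}\ge\psi(nr/K).$$
For $s\ge2$, so does $\mathsf U$, because it is a convex combination of $\mathsf E_1$ and the formal point $\mathsf E_0=(0,0,\frac s{s-1},0)$. By Theorem 1 and convexity, the inequality holds for every linearly feasible tuple. Hence $(2h-1)L_{\rm P}\ge\psi(t)=s(1-r/K)$. ∎

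## Appendix C. Converse Proof of Theorem 1

With coded storage, a file has no well-defined set of holders. We use degrees in a minimal polynomial basis as a substitute. They assign an integer demand count to each storage dimension and an integer multicast gain to each transmitted symbol.

Let $J$ index the $QT$ scalar coordinates of the Map functions, and let $P_j$ be the reducer set for $j\in J$. Each $s$-subset occurs for $\eta=QT/\binom Ks$ indices. A linear form in the intermediate values is an element of $V^J$, and node $k$ knows the forms in $Z_k^J$. In this appendix, $m=\dim Z_0/N$.

### A. Polynomial bases

Let $W$ have an ordered basis $e_1,\dots,e_p$ with real *shifts* $\omega_1,\dots,\omega_p$. Give the monomial $x^de_i$ the weight $d+\omega_i$. Order monomials by weight, breaking ties by the index $i$. For $f\in W[x]$, let $\|f\|$ be the weight of its leading monomial, with $\|0\|=-\infty$.

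**Lemma 1.** *Let $W_k\subseteq W$ be subspaces indexed by $k\in I\subseteq[K]$, and let*
$$\mathcal N=\{f\in W[x]:f(\xi_k)\in W_k\text{ for all }k\in I\}.$$
*For each $i$, choose $f_i\in\mathcal N$ with leading monomial $x^{d_i}e_i$ and $d_i$ minimal. Then $d_i\le|I|$ and $\sum_id_i=\sum_{k\in I}\operatorname{codim}W_k$. Every $f\in\mathcal N$ is an $\mathbb F[x]$-combination of those $f_i$ with $\|f_i\|\le\|f\|$.*

*Proof.* The vector $e_i\prod_{k\in I}(x-\xi_k)$ lies in $\mathcal N$, so $f_i$ exists and $d_i\le|I|$. Repeatedly cancelling leading monomials proves the last assertion. The same reduction, with the minimality of the $d_i$, shows that the monomials $x^de_i$ with $d<d_i$ form a basis of $W[x]/\mathcal N$. By interpolation, this quotient is isomorphic to $\bigoplus_kW/W_k$. ∎

**Lemma 2.** *Suppose that $f_1,\dots,f_q\in W[x]$ have leading monomials of degrees $d_1,\dots,d_q$ on distinct basis vectors. Then*
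$$\sum_{k\in I}\big(q-\operatorname{rank}\{f_1(\xi_k),\dots,f_q(\xi_k)\}\big)\le\sum_id_i.$$

*Proof.* Take the $q\times q$ minor on the leading coordinates. Its diagonal term has degree $\sum_id_i$. Summing weights shows that no other term has larger degree. Equality in another term would require every moved column to use a coordinate of smaller index than its leading one, which is impossible for a permutation. So the minor is nonzero and has degree $\sum_id_i$.

If the rank drops by $\kappa$ at $\xi_k$, constant column operations make $\kappa$ columns vanish there. Thus $(x-\xi_k)^\kappa$ divides the minor. ∎

### B. Matching demands to transmitted symbols

Fix a linear scheme and a number $\omega>0$.

*Storage side.* Extend a basis of $Z_0$ to a basis of $V$. Give shift $0$ to the vectors from $Z_0$, which we call *Master coordinates*, and shift $\omega$ to the others. For each $n$-subset $R\subseteq[K]$, apply Lemma 1 to $(Z_k)_{k\in R}$. This gives vectors $f_{R,i}$ and degrees $d_{R,i}\le n$.

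To the pair $(R,i)$ attach $\eta d_{R,i}$ *demand units* of level $\|f_{R,i}\|$. With $d=d_{R,i}$, this level is $d$ for a Master coordinate and $d+\omega$ otherwise.

*Shuffle side.* Let $C$ be the vector space whose basis is the set of transmitted symbols, regarded as formal objects. Give shift $0$ to the Master's symbols and shift $\omega$ to the edge nodes' symbols. Let $p_j:C\to V$ send a symbol to the $j$th component of its linear form. The Master's symbols are sent into $Z_0$, so $\|p_j\varphi\|\le\|\varphi\|$ for all $\varphi\in C[x]$.

For $k\in[K]$, put
$$C_k=\{c\in C:p_jc\in Z_k\text{ whenever }k\notin P_j\}.$$
Each form wanted by node $k$ is a linear combination of transmitted and locally known forms. Hence the map
$$C_k\longrightarrow\bigoplus_{j:\,k\in P_j}V/Z_k\tag{7}$$
is onto. The symbols sent by node $k$ lie in its kernel.

Apply Lemma 1 to $(C_k)_{k\in[K]}$. For each symbol $e$, this gives a vector $\varphi_e$ and a degree $\delta_e$. If $e$ is sent by edge node $k$, then
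$$\hat\varphi_e=e\prod_{k'\in[K]\setminus\{k\}}(x-\xi_{k'})$$
satisfies all the constraints, so $\delta_e\le K-1$.

Define the *gain* of $e$ as $h_e=K-\delta_e$ for a Master symbol and $h_e=K-\delta_e-1$ for an edge symbol. To $e$ attach $h_e$ *slots* of level $\|\varphi_e\|+1$. This level is $K+1-h_e$ for a Master symbol and $K-h_e+\omega$ for an edge symbol.

**Lemma 3.** *The demand units can be assigned to distinct slots so that the level of each unit is at most the level of its slot.*

*Proof.* By sorting, it suffices to show for each real $\theta$ that there are no more units than slots of level above $\theta$.

For $k\in R$, let $Y_{R,k}$ be the space of values $f(\xi_k)$, where $f\in V[x]$, $\|f\|\le\theta-1$, and $f(\xi_{k'})\in Z_{k'}$ for all $k'\in R\setminus\{k\}$. For such an $f$, Lemma 1 gives
$$(x-\xi_k)f=\sum_{i:\,\|f_{R,i}\|\le\theta}a_if_{R,i},\qquad a_i\in\mathbb F[x].$$
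Evaluate this identity and its formal derivative at $\xi_k$. Since $f_{R,i}(\xi_k)\in Z_k$, we get
$$\sum_ia_i(\xi_k)f_{R,i}(\xi_k)=0,\qquad f(\xi_k)\equiv\sum_ia_i(\xi_k)f'_{R,i}(\xi_k)\pmod{Z_k}.$$
Thus $\dim(Y_{R,k}+Z_k)/Z_k$ is at most the rank drop of these $f_{R,i}$ at $\xi_k$. Lemmas 1 and 2 then give
$$\sum_{k\in R}\dim V/(Y_{R,k}+Z_k)\ \ge\sum_{i:\,\|f_{R,i}\|>\theta}d_{R,i}.\tag{8}$$

Call a symbol $e$ *low* if $\|\varphi_e\|\le\theta-1$. Let $B_k\subseteq C_k$ be spanned by the values $\varphi_e(\xi_k)$ for low $e$, together with the symbols sent by node $k$.

Suppose that $e$ is low, $k\in P_j$, and $R=([K]\setminus P_j)\cup\{k\}$. Then $p_j\varphi_e$ satisfies the conditions defining $Y_{R,k}$, so $p_j\varphi_e(\xi_k)\in Y_{R,k}$. Consequently, (7) induces a surjection from $C_k/B_k$ onto $\bigoplus_{j:\,k\in P_j}V/(Y_{R,k}+Z_k)$. Each pair $(R,k)$ arises from exactly $\eta$ indices $j$. By (8),
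$$\#\{\text{units of level}>\theta\}\le\sum_{k=1}^K(\dim C_k-\dim B_k).\tag{9}$$

Lemma 1 gives $\sum_k\dim C_k=\sum_e(K-\delta_e)$. Now take the vectors $\varphi_e$ for low $e$, together with the vectors $\hat\varphi_e$ for the edge symbols that are not low. Their leading coordinates are distinct, and their values at $\xi_k$ lie in $B_k$. By Lemma 2,
$$\sum_k\dim B_k\ge\sum_{e\text{ low}}(K-\delta_e)+\#\{\text{edge symbols that are not low}\}.$$
The right side of (9) is therefore at most $\sum_{e\text{ not low}}h_e$. This is the number of slots of level above $\theta$. ∎

### C. Choice of the shift

Lemma 3 allows a Master symbol to be matched with a coordinate outside $Z_0$, and an edge symbol with a Master coordinate. We choose $\omega$ so that neither kind of match lowers the cost.

Fix $a\ge0$. For $c,\beta\ge0$, call a pair of integers $(h,d)$ *bad for $(c,\beta)$* if $h\ge1$, $1\le d\le n$ and $c/h+\beta/d<a$. Let $\nu(c,\beta)$ be the least value of $h+d$ over bad pairs, with $\nu=\infty$ if there are none.

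**Lemma 4.** *Let $c_{\rm E},c_{\rm M}\ge0$ and $0\le\beta_0\le\beta_1$. If $\nu(c_{\rm E},\beta_0)\ge K+1$ and $\nu(c_{\rm M},\beta_1)\ge K+2$, then some $\omega>0$ satisfies*
$$\nu(c_{\rm E},\beta_1)>K+\omega,\qquad\nu(c_{\rm M},\beta_0)>K+1-\omega.$$

*Proof.* The function $\nu$ is nondecreasing in both arguments. If $c_{\rm M}\ge c_{\rm E}$, take $\omega=\frac12$. If $\nu(c_{\rm E},\beta_1)=\infty$, take $\omega=K+\frac12$. Otherwise take $\omega=\nu(c_{\rm E},\beta_1)-K-\frac12\ge\frac12$.

In the last case, it remains to show that $h+d+h'+d'\ge2K+2$ whenever $(h,d)$ is bad for $(c_{\rm E},\beta_1)$ and $(h',d')$ is bad for $(c_{\rm M},\beta_0)$. Choose $y$ and $y'$ with
$$c_{\rm E}/h<y<a-\beta_1/d,\qquad c_{\rm M}/h'<y'<a-\beta_0/d'.$$
Write $\langle u\rangle=\lfloor u\rfloor+1$.

Suppose first that $y\ge y'$. Put $d_0=\langle\beta_0/(a-y)\rangle$ and $d_1=\langle\beta_1/(a-y')\rangle$, both of which are at most $d$. Then $(h,d_0)$ is bad for $(c_{\rm E},\beta_0)$, and $(h',d_1)$ is bad for $(c_{\rm M},\beta_1)$. Moreover,
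$$\frac{\beta_0}{a-y}+\frac{\beta_1}{a-y'}\le\frac{\beta_1}{a-y}+\frac{\beta_0}{a-y'}<d+d',$$
so $d_0+d_1\le d+d'+1$.

Suppose next that $y<y'$. Put $h_0=\langle c_{\rm E}/y'\rangle$ and $h_1=\langle c_{\rm M}/y\rangle$. Then $(h_0,d')$ is bad for $(c_{\rm E},\beta_0)$, and $(h_1,d)$ is bad for $(c_{\rm M},\beta_1)$. Since $c_{\rm E}>c_{\rm M}$,
$$\frac{c_{\rm E}}{y'}+\frac{c_{\rm M}}y\le\frac{c_{\rm E}}y+\frac{c_{\rm M}}{y'}<h+h',$$
so $h_0+h_1\le h+h'+1$.

In both cases the hypotheses give $2K+3\le h+d+h'+d'+1$. ∎

### D. Lower bounds on the loads

The region of Theorem 1 is an upward-closed polyhedron. It therefore suffices to fix $a,b,c_{\rm E},c_{\rm M}\ge0$ and a number $\Gamma$ such that
$$\Phi=a\,\frac{nr}K+bm+\frac ns\,(c_{\rm E}L_{\rm E}+c_{\rm M}L_{\rm M})\ \ge\ \Gamma$$
at $\mathsf U$, all $\mathsf E_t$ and all $\mathsf M_t$, and to prove that $\Phi\ge\Gamma$ for every linear scheme. For $s\ge2$, recall the formal point $\mathsf E_0=(0,0,\frac s{s-1},0)$.

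*Case 1: $s=1$ or $\Phi(\mathsf E_0)\ge\Gamma$.* This case does not use the value of $\Phi$ at $\mathsf U$. Put $\beta_0=an-\Gamma$, which is nonnegative by the inequality at $\mathsf E_n$, and put $\beta_1=\beta_0+b$. The inequalities at $\mathsf E_{n-d}$ and $\mathsf M_{n-d}$ read
$$\frac{c_{\rm E}}{K-d}+\frac{\beta_0}d\ge a\quad(1\le d\le\min\{n,K-1\}),\qquad\frac{c_{\rm M}}{K+1-d}+\frac{\beta_1}d\ge a\quad(1\le d\le n).$$
These give the hypotheses of Lemma 4. Take $\omega$ from that lemma and apply Lemma 3.

Consider a unit of degree $d$ assigned to a symbol of gain $h$. Comparing their levels gives the following bounds.

| Symbol | Coordinate of the unit | $(c,\beta)$ | Bound on $h+d$ |
|---|---|---|---|
| edge | other | $(c_{\rm E},\beta_0)$ | $K$ |
| Master | Master | $(c_{\rm M},\beta_1)$ | $K+1$ |
| edge | Master | $(c_{\rm E},\beta_1)$ | $K+\omega$ |
| Master | other | $(c_{\rm M},\beta_0)$ | $K+1-\omega$ |

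In every row $h+d<\nu(c,\beta)$, so $c/h\ge a-\beta/d$. Divide the cost $c$ of each symbol equally among its $h$ slots and sum over the occupied slots. This gives
$$c_{\rm E}\sum_{k=1}^Kl_k+c_{\rm M}l_0\ \ge\ \eta\sum_R\Big(a\sum_id_{R,i}-\beta_0N-b\dim Z_0\Big).$$
Coordinates with $d_{R,i}=0$ contribute nonpositive terms on the right, so they may be included.

By Lemma 1, the average of $\sum_id_{R,i}$ over $R$ is $Nn(1-r/K)$. Also $\eta\binom KnN=\frac snQNT$. Hence
$$\frac ns(c_{\rm E}L_{\rm E}+c_{\rm M}L_{\rm M})\ge an\Big(1-\frac rK\Big)-\beta_0-bm,$$
which is $\Phi\ge\Gamma$.

*Case 2: $s\ge2$ and $\Gamma':=\Phi(\mathsf E_0)<\Gamma$.* Let $Z=Z_1+\dots+Z_K$. Every intermediate value has a reducer, so the Master's forms must span $(V/Z)^J$. Therefore
$$r+m\ge1,\qquad r+L_{\rm M}\ge1.\tag{10}$$

The inequality at $\mathsf M_0$ says that $b+\frac nsc_{\rm M}\ge\Gamma$. We can thus write $\Gamma-\Gamma'=\theta_1+\theta_2$ with $0\le\theta_1\le b$ and $0\le\theta_2\le\frac nsc_{\rm M}$. Put
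$$\Phi'=\Phi-\theta_1(r+m)-\theta_2(r+L_{\rm M}).$$
In $\Phi'$, the coefficient of $L_{\rm E}$ is $\frac{s-1}s\Gamma'$. The coefficient of $r$ is at least $\Gamma'/s$, by the inequality at $\mathsf U$. The coefficients of $m$ and $L_{\rm M}$ are nonnegative and sum to at least $\Gamma'$.

For every integer $t$ with $0\le t\le n$,
$$1-\frac{s-1}sG_1(t)=\frac{tK}{n(t+s-1)}\le\frac{tK}{ns},\qquad 1-G_2(t)=\frac{t(K+1)}{n(t+s)}\le\frac{tK}{ns}.$$
Together with $G_2\le1$, this shows that $\Phi'\ge\Gamma'$ at $\mathsf E_0,\dots,\mathsf E_n$ and $\mathsf M_0,\dots,\mathsf M_n$. Case 1 gives $\Phi'\ge\Gamma'$ for the scheme. Adding $\theta_1$ and $\theta_2$ times the inequalities (10) gives $\Phi\ge\Gamma$. ∎

## Appendix D. Proof of Theorem 3

### A. A filtered Brascamp–Lieb inequality

Let $W$ be a finite-dimensional space with finitely many subspaces $W_k$. Let $f$ be a monotone function on the subspaces of $W$ with $f(0)=0$. Suppose that $f$ is supermodular, that is,
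$$f(C)+f(C')\le f(C+C')+f(C\cap C').$$

**Lemma 5** (cf. [15], [16]). *If $w_k\ge0$ and $\sum_kw_k\dim(C\cap W_k)\le\dim C$ for all subspaces $C$, then $\sum_kw_kf(W_k)\le f(W)$.*

*Proof.* We use induction on $\dim W$ and discard the zero subspaces $W_k$. The admissible weights form a polytope with $w_k\le1$, so it suffices to consider a vertex.

If a proper nonzero $C$ gives equality, the hypothesis holds both in $C$ and in $W/C$. Apply the induction hypothesis in each space, and use
$$f(W_k)\le f(W_k\cap C)+[f(W_k+C)-f(C)].$$
Otherwise the vertex has at most one nonzero weight, and monotonicity gives the result. ∎

Put $\deg C=\sum_k\dim(C\cap W_k)$. This function is supermodular, so $\deg C-\theta\dim C$ has a unique largest maximizer $W(\theta)$. These maximizers form the Harder–Narasimhan chain $0=W^0\subset\dots\subset W^p=W$. Its *slopes*
$$\gamma_i=\frac{\deg W^i-\deg W^{i-1}}{\dim W^i-\dim W^{i-1}}$$
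decrease strictly, and $W(\theta)$ consists of the steps with $\gamma_i\ge\theta$. Between $W^{i-1}$ and $W^i$, every subspace $C$ satisfies $\deg C-\deg W^{i-1}\le\gamma_i\dim(C/W^{i-1})$.

Let $x_i=f(W^i)-f(W^{i-1})$. Lemma 5, applied in $W^i/W^{i-1}$, gives
$$\sum_k\big[f((W_k\cap W^i)+W^{i-1})-f(W^{i-1})\big]\le\gamma_ix_i.$$
Supermodularity for the pair $W_k+W^{i-1}$ and $W^i$ gives
$$f(W_k+W^{i-1})-f(W^{i-1})\le\big[f((W_k\cap W^i)+W^{i-1})-f(W^{i-1})\big]+\big[f(W_k+W^i)-f(W^i)\big].$$
Telescoping, we obtain
$$\sum_k\big[f(W_k+W(\theta))-f(W(\theta))\big]\le\sum_{i:\,\gamma_i<\theta}\gamma_ix_i.\tag{11}$$

### B. Application to the shuffle

Enlarge $Z_0$ if necessary, so that $\dim Z_0=mN$. Take $W=V^J$ with coordinate projections $p_j$. For $k=0,\dots,K$, let
$$W_k=\{u\in V^J:p_ju\in Z_k\text{ whenever }k\notin P_j\}.$$
These are the forms that node $k$ knows after decoding.

Identify a subspace $C\subseteq W$ with the values of its forms, and take logarithms to base $|\mathbb F|$, so that $H(C)=\dim C$. Put $X=(X_0,\dots,X_K)$. The function $f(C)=I(X;C)$ is monotone and supermodular, because $H(X,C)$ is submodular and $\dim C$ is modular.

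For each $n$-subset $R$, form also the chain of $V$ for the subspaces $(Z_k)_{k\in R\cup\{0\}}$. Denote its degree function by $\deg_R$ and its maximizers by $V_R(\theta)$. We claim that
$$p_jW(\theta+s)\subseteq V_R(\theta)\qquad\text{if }k\in P_j\text{ and }R=([K]\setminus P_j)\cup\{k\}.\tag{12}$$

To prove this, put
$$C=W(\theta+s),\quad V'=V_R(\theta),\quad C'=C\cap p_j^{-1}(V'),\quad V''=V'+p_jC,$$
and let $\delta=\dim C/C'=\dim V''/V'$. Since $C$ is a maximizer, $\deg C-\deg C'\ge(\theta+s)\delta$.

The nodes of $P_j$ contribute at most $s\delta$ to this difference. For every other node $k'$, including $0$, the map $p_j$ embeds $(C\cap W_{k'})/(C'\cap W_{k'})$ in $(V''\cap Z_{k'})/(V'\cap Z_{k'})$. Hence $\deg_RV''-\deg_RV'\ge\theta\delta$. Since $V'$ is the largest maximizer, $V''=V'$, which proves (12).

Keep $C=W(\theta+s)$. The message $X_k$ is a function of $Z_k^J$, and $W_k$ is a function of $X$ and $Z_k^J$. Therefore
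$$I(X;W_k\mid C)\ge H(X_k\mid C)+H(W_k\mid Z_k^J+C)\ge H(X_k\mid C)+\sum_{j:\,k\in P_j}\dim V/(Z_k+p_jC).$$
Sum over $k=0,\dots,K$. Use (11), (12) and $\sum_kH(X_k\mid C)\ge H(X\mid C)=\sum_{\gamma_i<\theta+s}x_i$ to get
$$\eta\sum_R\sum_{k\in R}\dim V/(Z_k+V_R(\theta))\le\sum_{i:\,\gamma_i<\theta+s}(\gamma_i-1)x_i.\tag{13}$$

Index the steps of all the chains $V_R$ by $\rho$, and let step $\rho$ have dimension $N_\rho$. Write $t_\rho N_\rho$ for the edge nodes' contribution to its degree increment and $m_\rho N_\rho$ for the Master's contribution. Its slope is $t_\rho+m_\rho$. The left side of (13) is $\eta\sum N_\rho(n-t_\rho)$, summed over the steps with slope below $\theta$.

Drop any negative terms on the right of (13), and integrate against $(\theta+s-1)^{-2}d\theta$ over $\theta>1-s$. This yields
$$\eta\sum_\rho\frac{N_\rho(n-t_\rho)}{t_\rho+m_\rho+s-1}\le\sum_ix_i=H(X)\le QNT\,L_{\rm S}.$$
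No denominator is zero, since the integral on the left would then diverge.

Choose $\rho$ at random with probability proportional to $N_\rho$. Then $\mathbb Et_\rho=nr/K$ and $\mathbb Em_\rho=m$. By the Cauchy–Schwarz inequality,
$$\frac nsL_{\rm S}+1\ \ge\ \mathbb E\,\frac{K+m_\rho}{t_\rho+m_\rho+s-1}\ \ge\ \frac{\big(\mathbb E\sqrt{K+m_\rho}\big)^2}{nr/K+m+s-1}.$$
Finally, $m_\rho\in[0,1]$, so concavity gives $\sqrt{K+m_\rho}\ge(1-m_\rho)\sqrt K+m_\rho\sqrt{K+1}$. This proves (5). ∎
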